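# Steering a swarm of double integrators over a ring digraph by a single time-varying gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ring digraphs whose macro-vertices share one gain have been studied with that gain held constant. This work determines what the gain can do when it varies in time. The network has $m\ge2$ macro-vertices, each with $n\ge2$ double integrators and one reverse arc. The coupling strengths are arbitrary positive numbers, and the gain is piecewise constant, of any size and either sign. For every prescribed duration, the attainable transition matrices are found exactly. They are constrained only by the rotational symmetry, the free flight of a completed formation, and one determinant condition. Consequently, in dimension $d<2n-2$, one scalar signal takes all positions and velocities from any generic state to any other. For $d=2n-2$, which includes macro-vertices of size two in the plane, one conserved sign is the only obstruction. For $d>2n-2$ such steering is impossible. Two fixed gain values suffice for these transfers if the duration is left free. A periodic gain yields the formation at any exponential rate, for any size of the swarm, and with any flight velocity from generic planar initial states. The proofs establish existence and do not bound the gain.

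**Keywords:** Consensus, formation, ring digraphs, bilinear systems, broadcast control

## I. INTRODUCTION

A swarm of aerial vehicles is easiest to operate when each vehicle senses few neighbors and the operator transmits little. Cyclic pursuit meets the first requirement without a leader [2], and its gains can be used to move the point of agreement [3]. Ring digraphs [4] extend cyclic pursuit by linking identical groups of agents, called macro-vertices, in a cycle.

Dennisselvan, Kumar and Mukherjee [1] placed a common constant gain $k$ on the reverse arc of $m$ macro-vertices of size two, and modeled quadrotors as double integrators. They showed that the non-zero Laplacian eigenvalues have positive real parts exactly when $k>-2+\sqrt2\cos(\pi/m)$, and that $k$ also moves the final flight velocity. A constant gain has two limitations. The final velocity stays on a line, so [1] reaches other velocities by resetting the initial velocity of one vehicle. Also, the damping must grow with the swarm, as is typical of second-order consensus on directed rings [5], [6].

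It is therefore natural to ask how much of the swarm this one gain controls if the operator may change it during flight. The answer might be expected to be very little, since all macro-vertices receive the same signal and symmetry obstructs the controllability of linear networks [7].

The closest work on networks is that of Chen, Belabbas and Başar [8], extended to ensembles in [9]. They steer formations of single integrators through the edge weights, with an independent input on every edge and no drift. Here there is one input and a drift that cannot be switched off. Transition matrices are steered in [10] by a full matrix of state-feedback gains. A time-varying scalar gain appears in Brockett's stabilization problem [11], for which [12] gives sufficient conditions for one real system. The classical controllability criterion for one input on a semisimple group [13] requires a strongly regular control matrix. Ours has only two distinct eigenvalues.

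We show that the single gain controls everything that the evident invariants leave free, in any prescribed time (Theorem 4). This gives the exact dimensions in which the whole swarm can be steered (Theorem 5), steering with two gain values (Theorem 6), and the removal of both limitations above (Theorem 7). The main step is a theorem on several real and complex linear systems driven by one real gain (Theorem 3). Its proof uses the enlargement of a control system by limits of fast motions, an idea from [13]. Our sign assumption is also an analogue of the one made there.

*Notation:* We write $\iota=\sqrt{-1}$, $\mathbf 1$ for a vector of ones, and $e_i$ for a standard basis vector. The projective space of $V$ is $\mathbb P(V)$, and $[\xi]$ is the line through $\xi$. All gains are piecewise constant, with finitely many switchings in bounded intervals.

## II. PRELIMINARIES

An arc $(i,j)$ means that agent $i$ measures its state relative to agent $j$. We use the ring digraphs of [4] that retain one reverse arc per macro-vertex.

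**Definition 1.** Let $n,m\ge2$ and $N=nm$, with agents indexed modulo $N$. The digraph $\mathcal G_{m,n}(k)$ has the arcs $(i,i-1)$ of weight $1$ for all $i$, and the arcs $(jn+1,jn+2)$ of weight $k$ for $j=0,\dots,m-1$. Agents $jn+1,\dots,jn+n$ form macro-vertex $j$. The out-Laplacian is $\mathcal L(k)$.

For $n=2$ this is the network of [1]. Two known results are needed.

**Theorem 1** ([5])**.** For $\alpha,\beta>0$ and $\mu\in\mathbb C$, both roots of $s^2+\mu(\beta s+\alpha)$ have negative real parts if and only if $\operatorname{Re}\mu>0$ and
$$\frac{\beta^2}{\alpha}>\frac{(\operatorname{Im}\mu)^2}{|\mu|^2\operatorname{Re}\mu}.$$

**Theorem 2** ([14], [15])**.** Let a set $\mathcal F$ generate the Lie algebra of a connected Lie group. Then the semigroup generated by $\{e^{tY}:Y\in\mathcal F,\ t\ge0\}$ has interior points in every neighborhood of the identity.

## III. PROBLEM FORMULATION

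Let the row vectors $p_i,v_i\in\mathbb R^d$ be the position of agent $i$, less its offset in the desired formation, and its velocity. We adopt the double integrator model and control law of [1], but let the gain vary:
$$\dot p=v,\qquad \dot v=-\mathcal L(k(t))(\alpha p+\beta v),\qquad \alpha,\beta>0. \tag{1}$$
The state is the $2N\times d$ matrix $Z=(p;v)$. Thus $Z(T)=\Phi Z(0)$, with a real $2N\times2N$ transition matrix $\Phi$ that does not depend on $d$.

Let $Z^{(j)}\in\mathbb R^{2n\times d}$ collect the positions and velocities of macro-vertex $j$. For each $\zeta$ with $\zeta^m=1$, put
$$Z_\zeta=\frac1m\sum_{j=0}^{m-1}\zeta^jZ^{(j)}.$$
A real matrix $\Phi$ commutes with the rotation $i\mapsto i+n$ exactly when it acts on each $Z_\zeta$ by a $2n\times2n$ block $\Phi_\zeta$, with $\Phi_{\bar\zeta}=\overline{\Phi_\zeta}$.

Define $W_\zeta x=(\zeta x_n,x_1,\dots,x_{n-1})^T$. With $u=-\beta k$ and $\gamma=\alpha/\beta$, system (1) becomes
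$$\dot Z_\zeta=(A_\zeta+u(t)\,bc)Z_\zeta, \tag{2}$$
$$A_\zeta=\begin{bmatrix}0&I\\-\alpha(I-W_\zeta)&-\beta(I-W_\zeta)\end{bmatrix},\quad b=\begin{bmatrix}0\\e_1\end{bmatrix},\quad c=\begin{bmatrix}\gamma(e_1-e_2)^T&(e_1-e_2)^T\end{bmatrix}.$$
Note that $cb=1$.

**Problem.** Given $T>0$, find all transition matrices of (1) over $[0,T]$. Deduce which states and flight velocities can be reached by choosing $k(t)$ alone.

## IV. MAIN RESULTS

We first treat a general family of systems of the form (2), and then return to the ring.

### A. Linear systems sharing one gain

For $\ell=1,\dots,M$, let $V_\ell$ be a finite-dimensional space over $\mathbb K_\ell\in\{\mathbb R,\mathbb C\}$. Consider
$$\dot\xi_\ell=(A_\ell+u(t)b_\ell c_\ell)\xi_\ell,\qquad c_\ell b_\ell=1, \tag{3}$$
with one real input $u$. A symbol without the index $\ell$ denotes the whole tuple, and operations are componentwise. Put $B=bc$ and $X=\ker c$. Relative to $V=\mathbb Kb\oplus X$, write
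$$A=\begin{bmatrix}a&r\\f&F\end{bmatrix},\qquad \sigma_j=rF^jf,\qquad \sigma=\sigma_0 .$$
The $\sigma_j$ lie in the real algebra $\mathcal R=\prod_\ell\mathbb K_\ell$. By the Schur complement formula,
$$\frac1{c(sI-A)^{-1}b}=s-a-\sum_{j\ge0}\sigma_js^{-j-1}. \tag{4}$$
Let $\mathcal N_\ell\subset X_\ell$ be the unobservable subspace of $(c_\ell,A_\ell)$. We assume the following.

- **(A1)** Each $(A_\ell,b_\ell)$ is controllable, and all $a_\ell$ equal one real number $a$.
- **(A2)** Every component of $\sigma$ has negative real part, and $\dim V_\ell/\mathcal N_\ell\ge3$ whenever $\mathbb K_\ell=\mathbb C$.
- **(A3)** The elements $1,\sigma_0,\sigma_1,\dots$ generate $\mathcal R$.

These assumptions pass to each single system of the family. Let $\mathcal Y$ consist of the rows that vanish on $b$ and on $\mathcal N$. Over $\mathcal R$, the columns $F^jf$ span $X$ and the rows $rF^j$ span $\mathcal Y$. Since $rf$ has no zero component, $\dim V_\ell/\mathcal N_\ell\ge2$ for all $\ell$.

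Let $\mathcal S(T)$ be the set of tuples of transition matrices of (3) over $[0,T]$. Let $G(T)$ be the set of tuples $\Phi$ such that
$$\Phi_\ell=e^{TA_\ell}\ \text{on }\mathcal N_\ell,\qquad \det\Phi_\ell=\rho\, e^{T\operatorname{tr}A_\ell}\ \text{ for one common }\rho>0 .$$
Liouville's formula gives $\mathcal S(T)\subset G(T)$, and our aim is equality. The set $G=G(0)$ is a group, and $G(T)=Ge^{TA}=e^{TA}G$. Let $G^1\subset G$ be the subgroup with $\rho=1$. For $\rho\ge0$, $x\in X$ and $y\in\mathcal Y$, define
$$D(\rho)=\begin{bmatrix}\rho&0\\0&I\end{bmatrix},\qquad E_-(x)=\begin{bmatrix}1&0\\x&I\end{bmatrix},\qquad E_+(y)=\begin{bmatrix}1&y\\0&I\end{bmatrix}.$$

**Lemma 1.** (i) There is an integer $\nu$ such that $G^1=(E_-(X)E_+(\mathcal Y))^\nu$. In particular, $G$ is connected.

(ii) A real Lie algebra $\mathfrak h$ that contains $B$, $F^jfc$ and $brF^j$ for all $j\ge0$ contains the Lie algebra $\mathfrak g$ of $G$.

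*Proof.* (i) Choose a basis of $V_\ell$ consisting of $b_\ell$, then vectors of $X_\ell$, and finally a basis of $\mathcal N_\ell$. Put $\delta=\dim V_\ell/\mathcal N_\ell$. The $\ell$-th factor of $G^1$ consists of the matrices $\left[\begin{smallmatrix}P&0\\Q&I\end{smallmatrix}\right]$ with $P\in SL_\delta(\mathbb K_\ell)$.

By Gaussian elimination, each of these is a product of boundedly many matrices $I+tE_{ij}$ with $i\ne j$ and $j\le\delta$, where $E_{ij}$ is a matrix unit. Those with $j=1$ or $i=1$ have the form $E_-$ or $E_+$. Each of the others is the group commutator of $I+tE_{i1}$ and $I+E_{1j}$.

(ii) In the same basis, one sees that $B$ and all $xc$ and $by$ generate $\mathfrak g$. Direct multiplication gives
$$[[by,xc],x'c]=-\big((yx')x+(yx)x'\big)c. \tag{5}$$
The set $\{\tau\in\mathcal R:\tau fc\in\mathfrak h\}$ is a real subspace containing $1$. Taking $x=f$, $x'=\tau f$ and $y=rF^j$ in (5) shows that it is closed under multiplication by $\sigma_j$. By (A3) it equals $\mathcal R$.

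Taking $x=\tau f$, $x'=F^jf$ and $y=r$ now gives $\tau\sigma F^jfc\in\mathfrak h$ for every $\tau\in\mathcal R$. Since $\sigma$ is invertible, $\mathfrak h$ contains every $xc$. The transposed argument gives every $by$. ∎

The matrix form in (i) shows that $G^1$ acts transitively on the tuples $\xi$ with all $\xi_\ell\notin\mathcal N_\ell$. It also acts transitively on the tuples of non-zero rows in the annihilators $\mathcal N_\ell^\perp$. The corresponding orbit maps are therefore open.

Let $O(T)$ be the interior of $\mathcal S(T)$ in $G(T)$. Let $\widetilde G=\{(t,\Phi):t\in\mathbb R,\ \Phi\in G(t)\}$, which is a connected Lie group.

**Lemma 2.** For each $K>0$, the pairs (duration, transition matrix) produced by inputs with values $\pm K$ form a semigroup with interior points arbitrarily near the identity of $\widetilde G$. Moreover, $O(T)\ne\emptyset$ for every $T>0$.

*Proof.* The Lie algebra generated by $(1,A\pm KB)$ contains $(1,A)$ and $(0,B)$. We have $[B,A]=br-fc$ and $[B,[B,A]]=br+fc$. Hence it contains $(0,br)$, $(0,fc)$ and $(1,\operatorname{diag}(a,F))$.

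Bracketing with the last element replaces $xc$ by $(F-a)xc$, and $by$ by $by(a-F)$. By Lemma 1, we obtain the whole Lie algebra of $\widetilde G$, and Theorem 2 applies. An interior point of duration $t<T$, multiplied by $e^{(T-t)A}$, gives a point of $O(T)$. ∎

Let $\overline{\mathcal S}(T)$ be the closure of $\mathcal S(T)$ among all tuples of matrices, including singular ones. Let $\mathcal I$ be the set of limits of elements of $\mathcal S(\epsilon)$ as $\epsilon\to0$. It is a closed semigroup.

For $T>0$, multiplication by an element of $\mathcal I$ on either side preserves $\overline{\mathcal S}(T)$. To see this, shorten a given input by $\epsilon$ and use the time saved for the fast motion.

**Lemma 3.** $D(\rho)\in\mathcal I$ for all $\rho\ge0$. Suppose $g,g^{-1}\in\mathcal I$, and let $r',f'$ be the off-diagonal blocks of $gAg^{-1}$. Then $E_+(hr')$ and $E_-(hf')$ lie in $\mathcal I$ for all $h\ge0$.

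*Proof.* For $\rho>0$ we have $\exp(\epsilon A+B\log\rho)\to D(\rho)$ as $\epsilon\to0$. The case $\rho=0$ follows by closure. For $h>0$,
$$D(h/\epsilon)\,g\,e^{\epsilon A}g^{-1}D(\epsilon/h)\to E_+(hr'),$$
and the left side lies in $\overline{\mathcal S}(\epsilon)$. Exchanging the two outer factors gives $E_-(hf')$. ∎

**Lemma 4.** Let $M=1$, $\xi\notin\mathcal N$ and $T>0$. Then the closure $\Omega(T)$ of $\mathbb K\,\mathcal S(T)\xi$ is $V$.

*Proof.* Put $X_0=X\cap\ker r$. Write vectors as $(w,\eta,z)=wb+\eta f+z$ with $z\in X_0$. Then $E_+(hr)$ adds $h\sigma\eta$ to $w$, and $E_-(hf)$ adds $hw$ to $\eta$. By Lemma 3, both lie in $\mathcal I$ for $h\ge0$.

*Case 1: $\sigma$ is real.* For $h>0$, the product $E_+(hr)E_-(f/(h|\sigma|))$ fixes $X_0$ and acts on $(w,\eta)$ with trace and determinant $1$. It therefore has order six, so the inverses of both factors lie in $\mathcal I$.

The set $\mathfrak h=\{Y:e^{tY}\in\mathcal I\text{ for all }t\in\mathbb R\}$ is a Lie algebra, by the Trotter and commutator formulas. We have shown that it contains $B$, $fc$ and $br$.

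Suppose $xc\in\mathfrak h$. The lower left block of $E_-(tx)AE_-(-tx)$ is $f+t(a-F)x-t^2(rx)x$. Apply Lemma 3 and multiply by $E_-(-hf)$ to get
$$E_-\big(ht(a-F)x-ht^2(rx)x\big)\in\mathcal I\qquad(h\ge0,\ t\in\mathbb R).$$
Letting $t\to0^\pm$ with $h|t|$ fixed shows that $Fxc\in\mathfrak h$. In the same way, $by\in\mathfrak h$ implies $byF\in\mathfrak h$. Lemma 1 gives $G\subset\mathcal I$, and transitivity on $V\setminus\mathcal N$ settles this case.

*Case 2: $\sigma$ is not real.* Then $\mathbb K=\mathbb C$. We first show that every non-zero complex number is a product of numbers $1+h\sigma$ with $h\ge0$.

Since $\operatorname{Re}\sigma<0$, the modulus $|1+h\sigma|$ decreases from $1$ to a positive minimum at some $h_*>0$, and then increases to infinity. Hence products attain every positive modulus. For $h\in[0,h_*]$, define $h'\ge2h_*$ by $|1+h\sigma||1+h'\sigma|=1$. Then $h'$ is a continuous increasing function of $h$. The argument of $1+h\sigma$ is strictly monotone in $h$, so these products fill a non-trivial arc of the unit circle. Their powers fill the circle, which proves the assertion.

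Let $\Pi(\kappa)(w,\eta,z)=(0,\kappa\eta,z)$. We have
$$\Pi(1+h\sigma)=D(0)E_-(hf)E_+(r)D(0)=D(0)E_-(-hf)E_+(-r)D(0).$$
The first expression shows that $\Pi(\kappa)\in\mathcal I$ for every $\kappa\in\mathbb C$. In the second, replace $D(0)$ by $D(\rho)$ and let $\rho\to0$. This shows that every $\Pi(\kappa)$ is also a limit of matrices $g_j^{-1}$, where $g_j\in\mathcal I$ is invertible and fixes $X_0$ pointwise.

Next we show that $X\subset\Omega(T)$ for every $T>0$. For all small $\tau>0$ we have $ce^{\tau A}\xi\ne0$. Applying $\rho^{-1}D(\rho)$ with $\rho\to\infty$ gives $b\in\Omega(\tau)$, and then $f=D(0)E_-(f)b\in\Omega(\tau)$. Also,
$$\operatorname{diag}(0,e^{\tau F})=\lim_{j\to\infty}\big(D(0)e^{\tau A/j}\big)^jD(0)\in\overline{\mathcal S}(\tau).$$
Take $\tau$ so small that $re^{\tau F}f\ne0$ and $(e^{\tau F},f)$ is controllable. Put
$$X^j=\operatorname{span}\{f,e^{\tau F}f,\dots,e^{(j-1)\tau F}f\}.$$
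If $X^j\subset\Omega(j\tau)$, then $e^{\tau F}X^j\subset\Omega((j+1)\tau)$. A dense set of vectors in this subspace has $\eta\ne0$. Applying the maps $\Pi(\kappa)$ to them gives $X^{j+1}\subset\Omega((j+1)\tau)$. Choosing $\tau=T/j$ with $j$ large yields $X\subset\Omega(T)$.

Finally, for $0<t<T$, the set $\Omega(T)$ contains $e^{tA}X=\ker\lambda$, where $\lambda=ce^{-tA}$. For small $t$ we have $\lambda f=-t\sigma+O(t^2)\ne0$. By (A2), $X_0\not\subset\mathcal N$, so for small $t$ there is also $z_0\in X_0$ with $\lambda z_0=1$.

Take any target $\xi'=(w,\eta,z)$ with $\eta\ne0$. Choose $\kappa$ with $\lambda\Pi(\kappa)\xi'=0$, and choose $g_j$ as above. Then $\epsilon_j=\lambda g_j^{-1}\xi'\to0$, and
$$g_j^{-1}(\xi'-\epsilon_jz_0)\in\ker\lambda\subset\Omega(T).$$
Applying $g_j\in\mathcal I$ gives $\xi'-\epsilon_jz_0\in\Omega(T)$. Hence $\xi'\in\Omega(T)$, and such targets are dense. ∎

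The next lemma passes from one system to all of them at once.

**Lemma 5.** For every $T>0$, the set $\mathcal S(T)[b]$ is dense in $\prod_\ell\mathbb P(V_\ell)$.

*Proof.* Let $\Gamma(T)$ be its closure. We prove by induction on $j$ that, for every $T>0$,
$$\Gamma(T)\supset\mathbb P(V_1)\times\dots\times\mathbb P(V_j)\times\{[\xi_{j+1}]\}\times\dots\times\{[\xi_M]\} \tag{6}$$
for some $\xi_i\notin\mathcal N_i$. For $j=0$, take $\xi=e^{TA}b$.

Assume (6) at time $\tau=T/3$, and put $\ell=j+1$. The projection of $O(\tau)^{-1}[b]$ to $\mathbb P(V_\ell)$ is non-empty and open. By Lemma 4, it contains $S_\ell[\xi_\ell]$ for some $S\in\mathcal S(\tau)$. Composing, we obtain $g\in O(2\tau)$ with $g_\ell[\xi_\ell]=[b_\ell]$.

For $i>\ell$, write $g_i\xi_i=w_ib_i+x_i$ with $x_i\in X_i$. If $x_i\in\mathcal N_i$, then $w_i\ne0$. After multiplying $g$ on the left by a small $E_-$ in these components, we may therefore assume $x_i\notin\mathcal N_i$ for all $i>\ell$.

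Let $x\in X$ vanish outside component $\ell$. Since $g$ is an interior point, $D(\epsilon)E_-(\epsilon x)g\in\overline{\mathcal S}(2\tau)$ for small $\epsilon>0$. This invertible tuple maps each of the first $j$ factors onto itself. It sends $[\xi_\ell]$ to $[b_\ell+x_\ell]$, and $[\xi_i]$ to $[\epsilon w_ib_i+x_i]$ for $i>\ell$.

As $\epsilon\to0$, the latter points tend to $[x_i]$, which do not depend on $x$. The points $[b_\ell+x_\ell]$ are dense in $\mathbb P(V_\ell)$, so (6) holds for $j+1$ at time $T$. ∎

**Theorem 3.** Under (A1)–(A3), $\mathcal S(T)=G(T)$ for every $T>0$.

*Proof.* Put $\tau=T/(2\nu)$, with $\nu$ from Lemma 1. By Lemma 5, $\mathcal S(\tau/2)[b]$ meets the open set $O(\tau/2)^{-1}[b]$. Hence some $g\in O(\tau)$ fixes $[b]$, so it is block upper triangular. Let $\Lambda\in G(\tau)$ be its block diagonal part. For every $x\in X$, as $\epsilon\to0$,
$$D(\epsilon)E_-(\epsilon x)\,g\,D(1/\epsilon)=E_-(x)D(\epsilon)gD(1/\epsilon)\to E_-(x)\Lambda .$$
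Thus $E_-(X)\Lambda\subset\overline{\mathcal S}(\tau)$.

Now consider the transposed family $(A^T,c^T,b^T)$, restricted to $\mathcal N^\perp$. It is controllable and observable, and has the same transfer functions. It therefore satisfies (A1)–(A3). Its transition matrices are the restricted transposes of those of (3), with the input reversed in time.

By Lemma 5, $[c]\mathcal S(\tau/2)$ is dense in $\prod_\ell\mathbb P(\mathcal N_\ell^\perp)$, so it meets $[c]O(\tau/2)^{-1}$. This gives a block lower triangular $g'\in O(\tau)$, with block diagonal part $\Lambda'$. Since
$$D(1/\epsilon)E_+(\epsilon y)\,g'D(\epsilon)\to E_+(y)\Lambda',$$
we have $E_+(\mathcal Y)\Lambda'\subset\overline{\mathcal S}(\tau)$.

Both $\Lambda$ and $\Lambda'$ are block diagonal and preserve $\mathcal N$, so they normalize $E_-(X)$ and $E_+(\mathcal Y)$. Therefore
$$\overline{\mathcal S}(T)\supset\big(E_-(X)\Lambda E_+(\mathcal Y)\Lambda'\big)^\nu=G^1(\Lambda\Lambda')^\nu .$$
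Multiplying by all $D(\rho)$ with $\rho>0$ shows that $\mathcal S(T)$ is dense in $G(T)$.

This holds for every $T>0$. Given $\Phi\in G(T)$, the open subset $O(T/2)^{-1}\Phi$ of $G(T/2)$ thus meets $\mathcal S(T/2)$. Hence $\Phi\in\mathcal S(T)$. ∎

### B. Double integrators over the ring

**Theorem 4.** Let $n,m\ge2$ and $\alpha,\beta,T>0$. A real matrix $\Phi$ is the transition matrix of (1) over $[0,T]$, for some gain $k(t)$, if and only if:

1. $\Phi$ commutes with the rotation $i\mapsto i+n$;
2. $\Phi(\mathbf 1;0)=(\mathbf 1;0)$ and $\Phi(0;\mathbf 1)=(T\mathbf 1;\mathbf 1)$;
3. all blocks $\Phi_\zeta$ have the same determinant, and it is a positive real number.

*Proof.* Take the systems (2) with $\operatorname{Im}\zeta\ge0$, over $\mathbb R$ for $\zeta=\pm1$ and over $\mathbb C$ otherwise. Put $q=\alpha+\beta s$. Expanding the determinant gives
$$\det(sI-A_\zeta-ubc)=(s^2+q)^n-\zeta q^n+k\,s^2q(s^2+q)^{n-2}.$$
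Hence
$$c(sI-A_\zeta)^{-1}b=\frac{s^2q(s^2+q)^{n-2}}{\beta\,[(s^2+q)^n-\zeta q^n]}. \tag{7}$$

*Controllability.* Suppose a row $(x,y)$ satisfies $(x,y)A_\zeta=s(x,y)$ and $ye_1=0$. Then $x=sy+\beta y(I-W_\zeta)$ and $y(s^2I+q(I-W_\zeta))=0$. If $q=0$, then $s\ne0$, so $y=0$. Otherwise $y$ is zero or a left eigenvector of $W_\zeta$, and such an eigenvector has no zero entry. In all cases $y=0$ and $x=0$, so $(A_\zeta,b)$ is controllable.

*Unobservable subspaces.* The denominator of (7) is non-zero at the roots of $q$ and of $s^2+q$. It vanishes at $s=0$ only for $\zeta=1$, and then to order two. Therefore $\mathcal N_\zeta=0$ for $\zeta\ne1$, and $\dim\mathcal N_1=2$. By inspection, $\mathcal N_1$ is spanned by $(\mathbf 1;0)$ and $(0;\mathbf 1)$. The complex systems have $\dim V/\mathcal N=2n\ge4$.

*The coefficients in (4).* Inverting (7) gives $a=\gamma-2\beta$ and
$$\sum_{j\ge0}\sigma_js^{-j-1}=-\frac{\gamma^2}{s+\gamma}-\frac{\beta q}{s^2}+\zeta\,\frac{\beta q^{n-1}}{s^2(s^2+q)^{n-2}}.$$
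Thus
$$\sigma=\begin{cases}-\gamma^2-\beta^2(1-\zeta),&n=2,\\-\gamma^2-\beta^2,&n\ge3,\end{cases}$$
and its real part is negative. Moreover, $\sigma_{n-2}$ is $\beta^n\zeta$ plus a real number independent of $\zeta$. The tuple of the roots $\zeta$ generates $\mathcal R\cong\mathbb R[z]/(z^m-1)$.

So (A1)–(A3) hold. Since $\operatorname{tr}A_\zeta=-n\beta$ for every $\zeta$, conditions 1)–3) describe $G(T)$, and Theorem 3 applies. ∎

**Remark 1.** The Lie algebra rank condition alone does not give this result. For single integrators $\dot p=-\mathcal L(k)p$ with $n=2$, take a mode $(x_1,x_2)$ with $\operatorname{Im}\zeta>0$, and put $w=x_1-x_2$. Then
$$\dot x_2=w,\qquad \dot w=-(2+k)w-(1-\zeta)x_2 .$$
This system satisfies all our assumptions except the dimension bound in (A2), so Lemmas 1 and 2 still hold for it. However,
$$\tfrac{d}{dt}\operatorname{Im}(w\bar x_2)=-(2+k)\operatorname{Im}(w\bar x_2)+|x_2|^2\operatorname{Im}\zeta ,$$
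so no gain leads out of the set $\operatorname{Im}(w\bar x_2)>0$. The extra states of a double integrator remove this obstruction.

### C. Application to steering a swarm

Let $\bar p_i,\bar v_i$ be the averages, over all macro-vertices, of the position and velocity of their $i$-th agent. Let $\Delta\in\mathbb R^{(2n-2)\times d}$ have the rows $\bar p_i-\bar p_n$ and $\bar v_i-\bar v_n$ for $i<n$. Let $C\in\mathbb R^{2\times d}$ have the rows $\bar p_n$ and $\bar v_n$.

The pair $(\Delta,C)$ is a change of coordinates for $Z_1$. Theorem 4 says that the attainable maps are exactly
$$\Delta\mapsto P\Delta,\qquad C\mapsto JC+Q\Delta,\qquad Z_\zeta\mapsto\Phi_\zeta Z_\zeta\quad(\zeta\ne1), \tag{8}$$
where $J=\left[\begin{smallmatrix}1&T\\0&1\end{smallmatrix}\right]$, the real matrix $Q$ is arbitrary, and $\det\Phi_\zeta=\det P>0$.

Call a state *generic* if $\Delta$ and all $Z_\zeta$ with $\zeta\ne1$ have rank $d$. For $d\le2n-2$, the generic states form an open set whose complement has measure zero.

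**Theorem 5.** Let $n,m\ge2$ and $\alpha,\beta,T>0$.

1. If $d<2n-2$, any generic state can be steered to any generic state in time $T$.
2. If $d=2n-2$, a generic state $Z$ can be steered to a generic state $Z'$ in time $T$ if and only if $\det\Delta\cdot\det\Delta'>0$.
3. If $d>2n-2$, the states reachable from any given state lie in a proper linear subspace.

*Proof.* Let $Z,Z'$ be generic. If $d<2n-2$, complete the columns of $\Delta$ and of $\Delta'$ to equally oriented bases. This gives $P$ with $P\Delta=\Delta'$ and $\det P>0$. If $d=2n-2$, such a $P$ exists exactly under the stated sign condition.

Since $d<2n$, completing to bases also gives $\Phi_\zeta$ with $\Phi_\zeta Z_\zeta=Z'_\zeta$ and $\det\Phi_\zeta=\det P$. We choose it real for $\zeta=-1$, and choose conjugate blocks for conjugate roots. Finally, $\Delta$ has a left inverse, so $Q\Delta=C'-JC$ can be solved for $Q$. This proves 1) and 2).

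For 3), there is a vector $e\ne0$ with $\Delta e=0$, and (8) preserves this equation. ∎

**Remark 2.** For the planar swarm of [1], where $n=d=2$, the only obstruction between generic states is the sign of
$$\det\Delta=\det\begin{bmatrix}\bar p_1-\bar p_2\\ \bar v_1-\bar v_2\end{bmatrix}.$$
This is the sense in which the centroid of the odd agents turns about that of the even agents, after the offsets are subtracted. A similar orientation obstruction occurs in [8] for $d+1$ agents. In three dimensions, full steering holds exactly when $n\ge3$. None of these conditions depends on the number of macro-vertices.

**Remark 3.** Liouville's formula gives $\det P=\exp\big(-\beta\int_0^T(n+k)\,dt\big)$. When $d=2n-2$, the quantity $|\det\Delta|$ can thus increase only while $k<-n$. Theorem 5 therefore needs antagonistic gains. For $n=2$, it needs gains outside the stable range found in [1].

The gain need not take more than two values, so the operator only has to toggle a switch.

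**Theorem 6.** Let $n,m\ge2$ and $\alpha,\beta>0$.

1. Every matrix in Theorem 4 is attained in time $T$ by a gain with values $\pm K$, for some $K$ depending on the matrix and on $T$.
2. There is a single $K=K(n,m,\alpha,\beta)$ such that every transfer in parts 1) and 2) of Theorem 5 is achieved, in some finite time, by a gain with values $\pm K$.

*Proof.* Let $\Sigma_K$ and $\Sigma_K^\pm$ be the semigroups in $\widetilde G$ produced by gains with values in $[-K,K]$ and in $\{\pm K\}$, respectively. The second is dense in the first, by Trotter's formula.

Let $g$ be an interior point of $\Sigma_K$. Lemma 2 gives a non-empty open set $O\subset\Sigma_K^\pm$ so near the identity that $O^{-1}g\subset\Sigma_K$. The open set $O^{-1}g$ then meets $\Sigma_K^\pm$, so $g\in\Sigma_K^\pm$.

Given $\Phi\in G(T)$, take an interior point $(t,\Psi)$ of $\Sigma_1$ with $t<T$. By Theorem 4, $\Psi^{-1}\Phi$ is attained in time $T-t$ by a gain bounded by some $K\ge1$. Thus $(T,\Phi)$ is interior to $\Sigma_K$. This proves 1), with the same $K$ for a whole neighborhood of $\Phi$.

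Apply this with $T=1$ to the map (8) with $P=I$, $Q=0$ and all $\Phi_\zeta=I$, and fix the resulting $K$. The nearby maps with $Q=0$ give a neighborhood of the identity in the connected group of admissible tuples $(P,(\Phi_\zeta))$. Their finite products give that whole group. Hence $\Delta$ and all $Z_\zeta$ with $\zeta\neq1$ can be brought to their targets.

Now use the nearby maps with $P=I$ and all $\Phi_\zeta=I$. They change only $C$, by $C\mapsto JC+Q\Delta$, and $Q\Delta$ ranges over a neighborhood of zero. This is a discrete-time double integrator with small inputs. It reaches any target by holding one acceleration for $l$ steps and another for $l$ more steps, since both required accelerations are $O(1/l)$. ∎

### D. Analysis of achievable velocities

We now turn to flight in the desired formation, that is, $p_i(t)-p_f-tv_f\to0$ and $v_i(t)\to v_f$ for all $i$. Let $\mathcal D\subset\mathbb R^d$ be the row space of $\Delta(0)$.

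**Theorem 7.** Let $n,m\ge2$ and $\alpha,\beta,T,\varrho>0$, and let $Y$ be any real $2\times(2n-2)$ matrix. There is a $T$-periodic gain, taking only two values, such that for every initial state
$$\|p_i(t)-p_f-tv_f\|+\|v_i(t)-v_f\|\le \mathrm{const}\cdot e^{-\varrho t}\|Z(0)\|,$$
where
$$\begin{bmatrix}p_f\\v_f\end{bmatrix}=C(0)+Y\Delta(0).$$
From a given initial state, the pairs $(p_f,v_f)$ achievable by some gain are exactly those with $p_f\in\bar p_n(0)+\mathcal D$ and $v_f\in\bar v_n(0)+\mathcal D$.

*Proof.* Put $\varepsilon=e^{-\varrho T}$ and $\vartheta=\varepsilon^{n/(n-1)}$. In (8), choose
$$P=\vartheta I,\qquad Q=(J-\vartheta I)Y,\qquad \Phi_\zeta=\varepsilon I\quad(\zeta\ne1).$$
All determinants equal $\varepsilon^{2n}$. By Theorem 6, a two-valued gain realizes this map, and we repeat it periodically.

Over each period, $\Delta$ and the $Z_\zeta$ with $\zeta\ne1$ shrink by a factor of at most $\varepsilon$, while $C+Y\Delta$ is multiplied by $J$. This gives the estimate at the times $jT$. The difference between $Z(t)$ and the motion $p_f+tv_f$ is itself a solution of (1). The transition matrices within one period are bounded, so the estimate holds for all $t\ge0$.

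As $Y$ varies, the two rows of $Y\Delta(0)$ range independently over $\mathcal D$. Conversely, suppose $\Delta(0)e=0$. Then $Z_1(0)e\in\mathcal N_1$, so under every gain
$$\bar p_n(t)e=(\bar p_n(0)+t\bar v_n(0))e .$$
Thus $p_f-\bar p_n(0)$ and $v_f-\bar v_n(0)$ are orthogonal to every such $e$, and lie in $\mathcal D$. ∎

**Remark 4.** For $n=2$, a constant stabilizing gain gives $v_f=\bar v_2(0)+(\bar v_1(0)-\bar v_2(0))/(2+k)$ [1], which lies on a line. With a periodic gain, every planar velocity is achievable as soon as $\det\Delta(0)\ne0$. No initial velocity has to be modified.

**Remark 5.** Theorem 7 puts no condition on $\alpha$ and $\beta$ beyond positivity. By contrast, for $n=2$ and $m\ge3$, consensus under any constant gain requires
$$\frac{\beta^2}{\alpha}>\frac{\cos^3\phi}{\sqrt2\,\sin^2\phi}\sim\frac{m^2}{\sqrt2\,\pi^2},\qquad \phi=\frac\pi m. \tag{9}$$
Indeed, the Laplacian eigenvalues of the mode $\zeta=e^{2\iota\phi}$ solve $\mu^2-(2+k)\mu+1-\zeta=0$. Write them as $x_1+\iota y$ and $x_2-\iota y$, where $0<x_1\le x_2$ by Theorem 1. Their product gives
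$$x_1x_2+y^2=2\sin^2\phi,\qquad |y|(x_2-x_1)=2\sin\phi\cos\phi .$$
Hence $|y|<\sqrt2\sin\phi$ and $x_1<|y|\tan\phi$. Theorem 1, applied to $x_1+\iota y$, now gives (9).

## V. NUMERICAL ILLUSTRATION

The following values are computed directly from the formulas above. No simulation is reported.

Take the horizontal data of the six-quadrotor study in [1], where $n=2$, $m=3$, $\alpha=1$ and $\beta=5$. The desired formation is a regular hexagon, and its offsets sum to zero over the odd agents and over the even agents. The initial data give
$$\bar v_2(0)=\begin{bmatrix}14&9\end{bmatrix},\qquad \Delta(0)=\frac13\begin{bmatrix}-50&40\\-23&-32\end{bmatrix},\qquad \det\Delta(0)=280 .$$
Every flight velocity is therefore achievable.

The velocity $v_f=[20\ \ 30]$ is out of reach of constant gains, and [1] obtains it by resetting the initial velocity of one vehicle. Since
$$\begin{bmatrix}20&30\end{bmatrix}=\bar v_2(0)+\begin{bmatrix}\tfrac{97}{280}&-\tfrac{43}{28}\end{bmatrix}\Delta(0),$$
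Theorem 7 achieves it from the original data, with this row as the second row of $Y$.

For the same coupling strengths, $\beta^2/\alpha=25$. The bound in (9) increases with $m$ and exceeds $27$ at $m=20$. Thus no constant gain stabilizes this ring once it has forty or more vehicles, whereas a periodic gain does so for every $m$.

## VI. CONCLUSION

This work determined all transition matrices that one time-varying gain can produce for double integrators over ring digraphs with one reverse arc per macro-vertex. The gain steers the whole swarm between generic states when $d<2n-2$, and does so up to one sign when $d=2n-2$. It also yields the formation at any exponential rate for all positive coupling strengths.

The gain schedules are open-loop, depend on the size of the ring, and require a broadcast or a common clock. We have not bounded their amplitude or their number of switchings. Large or rapidly switched gains may violate the separation of time scales under which a quadrotor behaves as a double integrator. Finding the least amplitude in Theorem 6, and including the attitude dynamics, remain open.
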